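\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textit{Proof:} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{A short proof of the characterization of need-adjusted geometric rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The members of a linear hierarchy must divide their total revenue, and each has a need no larger than her own revenue. Arribillaga, Moreno-Ternero and Neme (2026) showed that, among anonymous rules, five axioms characterize the need-adjusted geometric rules. We give a short, self-contained proof of their theorem. One chain of equalities computes the payoff of the lowest-ranked agent, and consistency then puts every other agent in her position.
\end{abstract}

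\section{Introduction}

When people work together in a chain of command, part of what each of them earns is often passed to those above. Hougaard et al.\ (2017) gave axiomatic foundations to one such scheme, the \textit{geometric rules}, in which each agent below the top retains a fixed fraction of what she holds and hands the rest to her superior. Arribillaga et al.\ (2026) give each agent a need, no larger than her revenue, and let her cover it before the fraction is applied. Their main result (Theorem 1 therein) is that these \textit{need-adjusted geometric rules} are exactly the anonymous rules for linear hierarchies that satisfy needs lower bound, lowest rank consistency, highest rank independence, highest rank splitting neutrality and bilateral linearity.

Their proof, the only one we know, is an induction on the number of agents. The base step bounds the payoff of the subordinate by contradiction and attaches a fraction to each two-agent problem. It then normalizes two problems to show, again by contradiction, that their fractions agree. The inductive step combines three of the axioms with two uses of the induction hypothesis and with the consistency of the geometric rules themselves.

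We prove the same theorem by direct computation. The superiors of the lowest-ranked agent can be merged into one person, whose revenue and need can then be erased. In a hierarchy of any size, her payoff is therefore a single function of her own revenue and need, and linearity identifies that function. Any other agent becomes lowest-ranked once her subordinates leave, and what the formula then says about her is the definition of the rule. There is no argument by contradiction, no comparison of fractions across problems and no separate two-agent case. Each axiom enters at exactly one step.

Several ingredients come from earlier work. Splitting a two-agent problem into needs and surplus is the idea of Arribillaga et al.\ (2026). In the related problem of sharing a river, Mart\'{\i}nez and Moreno-Ternero (2026, Lemma 1) describe a rule through its values on problems with a single positive inflow, and we borrow their cumulative way of writing geometric transfers. For streams of income, Algaba et al.\ (2026) read the fractions off unit problems, and use consistency to make each generation the first one with income. Those two models have no needs, keep the population fixed, and assume independence from each later agent. Here only independence from the top agent is assumed, and merging supplies the rest.

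Section 2 recalls the model, and Section 3 contains the proof. Section 4, which the proof does not need, discusses weaker axioms, their independence, and the case without needs.

\section{The model}

We use the framework of Arribillaga et al.\ (2026). A \textbf{linear hierarchy} is a nonempty finite set $M\subset\mathbb{N}$ of agents, in which a larger number means a higher rank. A \textbf{problem} is a triple $(M,r,z)$, where the \textbf{revenues} $r\in\mathbb{R}^M_+$ and the \textbf{needs} $z\in\mathbb{R}^M_+$ satisfy $r_i\ge z_i$ for all $i\in M$. We write $\mathcal{Z}$ for the set of problems.

A \textbf{rule} $\phi$ selects for every problem a vector of payoffs $\phi(M,r,z)\in\mathbb{R}^M_+$ that satisfies \textbf{balance}: $\sum_{i\in M}\phi_i(M,r,z)=\sum_{i\in M}r_i$. As part of the model, rules are \textbf{anonymous}: renaming the agents while preserving their order does not change their payoffs. We may thus take $M=\{1,\dots,m\}$.

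In the five axioms below, $(M,r,z)$ ranges over $\mathcal{Z}$. The first asks that needs be met.

\medskip\noindent\textbf{Needs Lower Bound}: $\phi_i(M,r,z)\ge z_i$ for all $i\in M$.

\medskip
The second lets the bottom agent depart with her payoff, leaving the remainder of her revenue to her superior.

\medskip\noindent\textbf{Lowest Rank Consistency}: Let $m\ge2$ and $x=\phi(M,r,z)$. If the reduced problem
\[
\bigl(\{2,\dots,m\},\,(r_2+r_1-x_1,r_3,\dots,r_m),\,(z_2,\dots,z_m)\bigr)
\]
belongs to $\mathcal{Z}$, then $\phi$ selects $(x_2,\dots,x_m)$ for it.

\medskip
The next two shield subordinates from changes at the top.

\medskip\noindent\textbf{Highest Rank Independence}: If $(M,r',z')\in\mathcal{Z}$ and $(r'_i,z'_i)=(r_i,z_i)$ for all $i<m$, then $\phi_i(M,r',z')=\phi_i(M,r,z)$ for all $i<m$.

\medskip\noindent\textbf{Highest Rank Splitting Neutrality}: Let $k>m$ and $(M\cup\{k\},r',z')\in\mathcal{Z}$. If $(r'_m+r'_k,\,z'_m+z'_k)=(r_m,z_m)$ and $(r'_i,z'_i)=(r_i,z_i)$ for all $i<m$, then $\phi_i(M\cup\{k\},r',z')=\phi_i(M,r,z)$ for all $i<m$.

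\medskip
Read backwards, splitting neutrality says that \textit{merging} the two top agents, by adding their revenues and their needs, does not affect anyone below them. The last axiom concerns pairs only.

\medskip\noindent\textbf{Bilateral Linearity}: If $M=\{1,2\}$, $(M,r',z')\in\mathcal{Z}$ and $\alpha,\beta>0$, then
\[
\phi(M,\alpha r+\beta r',\alpha z+\beta z')=\alpha\phi(M,r,z)+\beta\phi(M,r',z').
\]

\section{The main result}

\subsection{Need-adjusted geometric rules}

Given payoffs $x$, the \textbf{holding} of agent $i$ is her revenue plus whatever her subordinates leave:
\[
y_i=r_i+\sum_{j<i}(r_j-x_j).
\]
For $\lambda\in[0,1]$, the \textbf{need-adjusted geometric rule} $\phi^\lambda$ determines the payoffs from the bottom up by
\begin{equation}\label{def}
x_i=z_i+\lambda(y_i-z_i)\quad\text{for } i<m,\qquad x_m=y_m.
\end{equation}
The last equation is balance. Since $y_1=r_1$ and $y_{i+1}=r_{i+1}+(1-\lambda)(y_i-z_i)$, we have
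\begin{equation}\label{closed}
y_i-z_i=\sum_{j\le i}(1-\lambda)^{i-j}(r_j-z_j)\ge0,
\end{equation}
with $0^0=1$. Substituting (\ref{closed}) into (\ref{def}) gives the closed form in Arribillaga et al.\ (2026).\footnote{In their equation (1), the term $(1-\lambda)x^\lambda_{i-1}$ should read $(1-\lambda)(x^\lambda_{i-1}-z_{i-1})$, as their closed form and their formula for $x_2^\lambda$ show.}

\medskip\noindent\textbf{Example 1:} Take their data $r=(21,1,10,10)$ and $z=(1,1,5,5)$, and let $\lambda=\frac12$. The holdings are $(21,11,15,15)$ and the payoffs are $(11,6,10,15)$.

\subsection{The characterization}

\begin{theorem}[Arribillaga et al., 2026]\label{main}
The (anonymous) rules on $\mathcal{Z}$ that satisfy needs lower bound, lowest rank consistency, highest rank independence, highest rank splitting neutrality and bilateral linearity are exactly the rules $\phi^\lambda$ with $\lambda\in[0,1]$.
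\end{theorem}

\begin{proof}
By (\ref{def}) and (\ref{closed}), $\phi^\lambda$ covers all needs and is linear in $(r,z)$. The payoff of an agent $i<m$ depends only on the data of agents $1,\dots,i$, and not on $m$, which gives both highest rank axioms. In the reduced problem, agent 2 starts with revenue $y_2$, so (\ref{def}) proceeds from there as before. This gives consistency.

Conversely, let $\phi$ satisfy the axioms. For $a\ge b\ge0$, put
\[
f(a,b)=\phi_1\bigl(\{1,2\},(a,0),(b,0)\bigr),\qquad\text{and let}\quad\lambda=f(1,0).
\]
Payoffs are nonnegative and balanced, so $0\le f(a,b)\le a$. Hence $\lambda\in[0,1]$ and, by \textit{needs lower bound}, $f(b,b)=b$. For every problem with $m\ge2$,
\begin{align}
\phi_1(M,r,z)
&=\phi_1\bigl(\{1,2\},(r_1,r_2+\dots+r_m),(z_1,z_2+\dots+z_m)\bigr)\notag\\
&=f(r_1,z_1)\notag\\
&=f(z_1,z_1)+(r_1-z_1)f(1,0)\notag\\
&=z_1+\lambda(r_1-z_1).\label{bottom}
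\end{align}
The first equality is \textit{highest rank splitting neutrality}, merging the two top agents $m-2$ times. The second is \textit{highest rank independence}. The third is \textit{bilateral linearity} with $\alpha=1$ and $\beta=r_1-z_1$, and is trivial if $r_1=z_1$.

By (\ref{bottom}), a bottom agent never takes more than her revenue, so reduced problems always belong to $\mathcal{Z}$. Now let $x=\phi(M,r,z)$ and $i\in M$. By \textit{lowest rank consistency}, agents $1,\dots,i-1$ can depart in turn without changing the remaining payoffs. Agent $i$ is then at the bottom, with revenue $y_i$, need $z_i$ and payoff $x_i$. If $i<m$, then (\ref{bottom}) gives $x_i=z_i+\lambda(y_i-z_i)$. If $i=m$, balance gives $x_m=y_m$. This is (\ref{def}), so $\phi=\phi^\lambda$.
\end{proof}

\section{Further insights}

\subsection{When the axioms are weakened}

The proof applies needs lower bound and highest rank independence only to pairs, and it follows only agent 1 through the mergers. It therefore establishes a little more than was stated.

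\begin{corollary}
Theorem \ref{main} remains true if needs lower bound and highest rank independence are imposed only for $m=2$, and highest rank splitting neutrality only for $i=1<m$.
\end{corollary}

\subsection{When an axiom is dropped}

None of the five appeals to an axiom can be omitted altogether.

\begin{proposition}
For each axiom in Theorem \ref{main}, some rule on $\mathcal{Z}$ violates it and satisfies the other four.
\end{proposition}

\begin{proof}
Balance fixes the payoff of a lone agent, so we describe the rules for $m\ge2$.
\begin{enumerate}
\item \textit{Needs lower bound.} Give all revenue to agent $m$. The axiom fails whenever $z_1>0$.
\item \textit{Lowest rank consistency.} Give $r_1$ to agent 1, $z_i$ to each $1<i<m$, and the rest to agent $m$. With $r=(0,1,0)$ and $z=0$, agent 2 gets $0$, but she gets $1$ in the reduced problem.
\item \textit{Highest rank independence.} Give $z_i$ to each $i>1$, and the rest to agent 1. With $z=0$, agent 1 gets $0$ at $r=(0,0)$ and $1$ at $r=(0,1)$. Consistency holds because total revenue equals total need in the reduced problem.
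\item \textit{Highest rank splitting neutrality.} Give $r_m$ to agent $m$, $z_i$ to each $i<m-1$, and the rest to agent $m-1$. With $z=0$, agent 1 gets $1$ at $r=(1,0)$ and $0$ at $r=(1,0,0)$.
\item \textit{Bilateral linearity.} In (\ref{def}), replace $\lambda(y_i-z_i)$ by $\min\{1,y_i-z_i\}$. Then $f(2,0)=f(1,0)=1$.
\end{enumerate}
In each case the remaining axioms can be read off the definition, as they were for $\phi^\lambda$.
\end{proof}

\subsection{When there are no needs}

Restrict rules and axioms to problems with $z=0$, where needs lower bound is automatic. Replace bilateral linearity by \textit{scale invariance}, that is, $\phi(M,\alpha r,0)=\alpha\phi(M,r,0)$ for all $\alpha>0$, which every $\phi^\lambda$ satisfies. All the problems built in the proof of Theorem \ref{main} then have null needs. As $f(0,0)=0$, the third equality leading to (\ref{bottom}) becomes $f(r_1,0)=r_1f(1,0)$, which follows from scale invariance. The same argument thus proves the theorem of Hougaard et al.\ (2017) for linear hierarchies: lowest rank consistency, the two highest rank axioms and scale invariance characterize the geometric rules.

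\end{document}
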